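# Ranks without Normalization: The Logarithmic Rate of Feature Clustering in Extreme Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

The MEXICO algorithm of Jalalzai and Leluc looks for $m$ clusters among $p$ features. It standardizes the data by ranks and maximizes a linear score over the $k$ most extreme observations, without normalizing them. Its $1/\sqrt k$ analysis concerns normalized data, and the two versions have been regarded as equivalent. We show that their rates differ exponentially.

We consider exact maximizers of the objective and laws whose radius is Pareto and independent of the angle, so that there is no threshold bias. Let $r$ be the cap on the mixture weights and $L=\log(pr)$. For $m\ge2$, $pr\ge m^3$ and $k$ larger than $(m\log p)^3$ and an absolute constant, the worst-case excess risk, rescaled to $[0,1]$, has order
$$\min\Big\{1,\ \frac{m\log(1+L/m)}{\log k}\Big\}.$$
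We also find the leading constant when $L\to\infty$, $\log m=o(L)$ and the rate tends to zero. For a fixed cap, $m=\lceil\log p\rceil$ and $k$ any fixed power of $p$, the worst-case excess risk stays bounded away from zero. In that regime, with $k$ a vanishing fraction of the sample, either normalizing the extremes or knowing the margins restores consistency.

## 1 Introduction

Learning from multivariate extremes usually starts with two preprocessing steps. Each margin is brought to the Pareto scale through its ranks, and each large observation is divided by its norm. The resulting angles are bounded, and they are the input of methods such as spherical $k$-means (Janßen & Wan, 2020).

MEXICO (Jalalzai & Leluc, 2021, Algorithm 1) keeps the first step and omits the second. The excess risk bound of that paper (its Theorem 2) is for normalized data, and the rank transform does not enter its proof. The normalized variant, Angular MEXICO, appears in an appendix. There the two versions are argued to be equivalent, because the exponent measure and the angular measure determine each other. We ask how much of the $1/\sqrt k$ rate survives for the algorithm as stated.

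Only a logarithmic rate survives, for two reasons. The first is classical. A sum of $k$ standard Pareto variables grows like $k\log k$, so its largest terms keep a share of order $1/\log k$ (Feller, 1971). The second is specific to ranks in high dimension. Among many strongly dependent features, a few will by chance take their largest values on different observations. The rank transform then makes these features look asymptotically independent on the observations of greatest weight. This effect determines how the rate depends on $p$ and $m$.

Finite-sample theory for rank-standardized extremes covers the stable tail dependence function (Goix et al., 2015; Bücher et al., 2026) and the angular measure (Clémençon et al., 2023). These are averages of bounded functions, on which the top few ranks have little influence. Quaini & Zhou (2026) note that ranks distort the top order statistics of each margin at constant order, and they control the distortion on average over normalized observations. For heavy-tailed losses, Brownlees et al. (2015) and Fang et al. (2023) give robust alternatives to empirical risk minimization, under moment assumptions that fail here. We know of no earlier rate, upper or lower, for the unnormalized rank objective.

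**Contributions.** All results hold for the class of laws of Section 2.1, for exact maximizers, and under condition (A) of Section 2.2.

*(i)* We determine the worst-case excess risk of MEXICO up to absolute constants, for every value of its penalty parameter (Theorem 1).

*(ii)* We determine its leading constant when the dimension grows, $\log m=o(L)$ and the rate tends to zero (Theorem 2). One explicit function of $L/m$ covers all regimes.

*(iii)* We show that the failure at polynomial sample sizes needs both the ranks and the absence of normalization (Proposition 3 and Corollary 1).

**Notations.** Superscripts index features and subscripts index observations. The letters $c,C$ denote positive absolute constants, and $C_\eta$ may depend on $\eta$. We write $H(x)=\int_0^x dz/\lceil z\rceil$ for the piecewise linear interpolation of the harmonic numbers.

**Outline.** Section 2 sets up the problem. Section 3 decomposes the objective and builds the hard laws. Section 4 states the rates and Section 5 concludes. All proofs are in the appendix.

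## 2 Preliminaries

### 2.1 Mathematical background

Let $\mathcal P$ be the set of laws of $X=R\,\Theta$ such that:

- $\mathbb P(R>x)=1/x$ for $x\ge1$;
- $\Theta\in(0,1]^p$ is independent of $R$, with $\|\Theta\|_\infty=1$;
- all coordinates of $\Theta$ have the same mean, denoted $1/\vartheta$.

The margins of $X$ are continuous, and $\mathbb P(X^v>x)=1/(\vartheta x)$ for $x\ge1$. The number $\vartheta\ge1$ is the extremal coefficient. The law of $\Theta$ is the normalized angular measure, both of $X$ and of its Pareto standardization. It is also the law of the angle of $X$ above every threshold, so any error on $\mathcal P$ is an estimation error.

### 2.2 Probabilistic Framework & Problem Statement

The $\mathbb M$-set of Jalalzai & Leluc (2021) is the capped simplex
$$\mathcal S=\Big\{w\in[0,r]^p:\ \sum_v w^v=1\Big\},\qquad r=1-(1-\tau)\frac{p-1}{p},\quad \tau\in(0,1].$$
Put $L=\log(pr)$. For fixed $\tau$, this is $\log p+O(1)$. Let $\mathcal W=\mathcal S^m$ be the set of mixture matrices $\mathbf W=(w_1,\dots,w_m)$, and let $\mathcal D\subset\mathcal W$ consist of those whose columns have disjoint supports. Define
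$$g_{\mathbf W}(x)=\max_{j\le m}\langle w_j,x\rangle,\qquad G(\mathbf W)=\mathbb E\,g_{\mathbf W}(\Theta),\qquad G^\star=\max_{\mathcal D}G .$$
The risk in that paper is $(\mathbb E\|\Theta\|_1-G(\mathbf W))/p$. We remove the factor $1/p$ and study the *excess risk*
$$\mathcal E(\mathbf W)=(G^\star-G(\mathbf W))_+\in[0,1].$$
Bounding the maximum by the sum gives $\mathcal E\le m/\vartheta$.

Given $n$ independent copies of $X$, let
$$\rho_i^v=\#\{l:X_l^v\ge X_i^v\},\qquad Y_i=(1/\rho_i^v)_{v\le p}.$$
The rank-standardized observation is $(n+1)Y_i$. Let $I$ index the $k$ largest values of $\|Y_i\|_\infty$, with ties broken arbitrarily, and set
$$S(\mathbf W)=\sum_{i\in I}g_{\mathbf W}(Y_i).$$
After maximization over its assignment matrix, the objective of MEXICO is
$$\frac{n+1}{k}S(\mathbf W)-\lambda\sum_{j<j'}\langle w_j,w_{j'}\rangle .$$
The penalty is nonnegative and vanishes on $\mathcal D$. Hence, for every $\lambda\in[0,\infty]$, a global maximizer satisfies the following definition.

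**Definition 1.** A *MEXICO estimator* is any estimator $\widehat{\mathbf W}\in\mathcal W$ with $S(\widehat{\mathbf W})\ge\max_{\mathcal D}S$. Its worst-case excess risk is $\mathfrak E=\sup_{\mathcal P}\mathbb E\,\mathcal E(\widehat{\mathbf W})$.

Throughout, $k_0$ is a large absolute constant and we assume
$$m\ge2,\qquad pr\ge m^3,\qquad n\ge k\ge\max\{k_0,(m\log p)^3\}.\tag{A}$$

## 3 Feature Mixtures of Ranked Extremes

### 3.1 Head and Bulk

Let $u_i=n/R_i$. These variables are uniform on $(0,n)$, and $u_i$ approximates the position of $X_i$ in order of decreasing radius. Fix $N_0\le k$. The *head* is $\{i:u_i\le N_0\}$, and $N_{\rm h}$ is its size. Put
$$\mathrm{Head}(\mathbf W)=\sum_{u_i\le N_0}g_{\mathbf W}(Y_i),\qquad \mathrm{Bulk}(\mathbf W)=\sum_{N_0<u_i\le k}g_{\mathbf W}(Y_i),\qquad \Lambda=\log\frac k{N_0}.$$
For $\mathcal F\subset\mathcal W$, define the errors
$$\zeta=\sup_{\mathcal W}|S-\mathrm{Head}-\mathrm{Bulk}|,\qquad D(\mathcal F)=\sup_{\mathcal F}\big|\mathrm{Bulk}/\vartheta-\Lambda G\big| .$$

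**Proposition 1** (Decomposition). *Assume (A), $\vartheta\le\sqrt k$ and $16\vartheta L\le N_0\le k$. Then:*

*(a) $\mathbb E\zeta\le C\vartheta$ and $\mathbb P(\zeta>48\vartheta)\le Ck^{-2}$.*

*(b) $\mathbb E D(\mathcal W)\le4\log m+C$. If $\log|\mathcal F|\le mL$, then $\mathbb E D(\mathcal F)\le2\log(1+m/\vartheta)+C$.*

The population criterion therefore enters $S/\vartheta$ with a weight of at most $\log k$. It competes with whatever can be gained by overfitting the head.

**Illustrative example.** Suppose that each feature is large in a given extreme with probability $0.9$, independently of the others. Among $p$ features one can find $m$ whose $\ell$ largest values fall on disjoint sets of observations, with $m\ell$ of order $\log p$. Each receives the reciprocal ranks $1,\frac12,\dots,\frac1\ell$, so together they collect $mH(\ell)$. With the true margins, the same observations would be worth only about $\log(m\ell)$.

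### 3.2 A Family of Hard Laws

Partition the features into $M=m(d+1)$ groups, each of size at least $s=\lceil1/r\rceil$. There are $m$ *signal* groups, and $d$ *decoy* groups of each of $m$ types. Fix $q\in[1/m,1)$ and $\pi,\kappa>0$ with $\pi+\kappa\le1/2$. Each observation has a random set of groups that *fire*, drawn in one of three modes.

- **Mode A**, with probability $1-\pi-\kappa$. Each group fires independently with probability $q$. If none does, all are declared to fire.
- **Mode B**, with probability $\pi$. One uniformly chosen signal fires, together with all decoys of one independently and uniformly chosen type.
- **Mode C**, with probability $\kappa$. One uniformly chosen signal fires, and each decoy fires independently with probability $1/m$.

Set $\Theta^v=1$ if the group of $v$ fires, and $\Theta^v=\delta:=n^{-2}$ otherwise. Every group fires with the same probability
$$\bar q=(1-\pi-\kappa)\big(q+(1-q)^M\big)+(\pi+\kappa)/m\ \ge\ 1/m .$$
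So the law belongs to $\mathcal P$, with $1/\vartheta=\delta+(1-\delta)\bar q$ and $\vartheta\le m\le\sqrt k$.

Mode C makes the signals better than the decoys. Mode B penalizes matrices that use both. Mode A leaves room for overfitting.

Call a matrix *pure* if each column is uniform on one group. The set $\mathcal F_0$ of pure matrices satisfies $\log|\mathcal F_0|\le mL$. A *decoy matrix* is a pure matrix that uses one decoy of each type. Let
$$\varepsilon_0=(1-\delta)\Big(1-\frac1m\Big)^m\kappa\ \ge\ \frac\kappa8,\qquad T=\sum_{u_i\le N_0}\ \max_{v\text{ in a signal group}}Y_i^v .$$

**Proposition 2** (Failure criterion). *Let $\xi_0\in(0,1/2]$, $\varepsilon_0\le\pi\xi_0/4$ and $1\le N_0\le k$. Suppose that some decoy matrix $\mathbf W^\circ$ satisfies*
$$\mathrm{Head}(\mathbf W^\circ)-T-m\xi_0H\Big(\frac{N_{\rm h}}{m\xi_0}\Big)>\vartheta\big(\varepsilon_0\log k+2D(\mathcal F_0)\big)+2\zeta .\tag{1}$$
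*Then every MEXICO estimator has $\mathcal E(\widehat{\mathbf W})\ge\varepsilon_0$.*

## 4 Theoretical Study

The rate is governed by
$$\Psi=(m-1)\,\psi(L/m),\qquad \psi(x)=\sup_{t>0}\,(1-e^{-t})\,H(x/t).$$
Up to absolute constants, $\Psi$ equals $m\log(1+L/m)$. Moreover $\psi(x)\sim x$ as $x\to0$, and $\psi(x)\sim\log x$ as $x\to\infty$ (see Appendix A.1).

**Theorem 1** (Worst-case rate). *Under (A), every MEXICO estimator satisfies*
$$c\,\min\Big\{1,\frac{\Psi}{\log k}\Big\}\ \le\ \mathfrak E\ \le\ C\,\min\Big\{1,\frac{\Psi}{\log k}\Big\}.$$

In particular, the rate in a fixed dimension is $1/\log k$. In growing dimension the constant can be identified.

**Theorem 2** (Sharp constant). *Consider any sequence of parameters satisfying (A), with $L\to\infty$, $\log m=o(L)$ and $\Psi=o(\log k)$. Then every sequence of MEXICO estimators satisfies*
$$\mathfrak E=(1+o(1))\,\frac{\Psi}{\log k}.$$

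**Remark 1** (Sample size). Within the range of Theorem 2, reaching an excess risk $\varepsilon\to0$ takes $k=\exp((1+o(1))\Psi/\varepsilon)$ extremes. For fixed $\tau$ and fixed $m$, this is $(\log p)^{(m-1+o(1))/\varepsilon}$. For fixed $\tau$ and $\log p\ll m\le p^{o(1)}$, it is $p^{(1+o(1))/\varepsilon}$.

We next change one preprocessing step at a time. In both variants, the estimator is any matrix of $\mathcal W$ whose objective is at least the maximum of that objective over $\mathcal D$. We do not claim that the bounds below are sharp.

**Proposition 3** (One step at a time). *Assume (A) and let the law belong to $\mathcal P$.*

*(a) With ranks and normalization, that is, with the objective $\sum_{i\in I}g_{\mathbf W}(Y_i/\|Y_i\|_\infty)$,*
$$\mathbb E\,\mathcal E\le C\Big(\sqrt{\frac{(m^2+\vartheta)\log(pk)}{k}}+\frac kn\Big),\qquad \sup_{\mathcal P}\mathbb E\,\mathcal E\le C\Big(\Big(\frac{m^2\log(pk)}k\Big)^{1/3}+\frac kn\Big).$$

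*(b) With known margins and no normalization, that is, with the objective $\sum g_{\mathbf W}(X_i)$ over the $k$ largest radii, $\mathcal E=O_{\mathbb P}(\log(mL)/\log k)$ uniformly over $\mathcal P$.*

Theorem 1 and Proposition 3 give the following separation directly.

**Corollary 1.** *Fix $\tau\in(0,1]$ and $A>0$. Let $p\to\infty$ with $m=\lceil\log p\rceil$, $k=\lceil p^A\rceil$ and $k/n\to0$. Then $\liminf\mathfrak E\ge c\min\{1,1/A\}$. For both variants of Proposition 3, the excess risk tends to zero in probability, uniformly over $\mathcal P$.*

**Remark 2** (Relation to the original bound). These results do not contradict Theorem 2 of Jalalzai & Leluc (2021), which is stated for normalized data. They show that the estimation rate $O_{\mathbb P}(1/\sqrt k)$ announced there does not extend to their Algorithm 1. Neither does any other power of $k$.

## 5 Conclusion

MEXICO and Angular MEXICO target the same criterion. In the worst case, the first needs exponentially more extremes than the second, as a function of the accuracy. The cause is that the unnormalized objective lets a few top ranks outweigh the rest of the sample, so the extremes should be normalized after ranking.

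Our theorems concern exact maximizers, and they do not describe where a gradient iteration may stop. They leave open the range $m>(pr)^{1/3}$. The absolute constants in Theorem 1 are not optimized.

## Appendix A: Proofs of Theorems & Propositions

### A.1 Tools

**The functions $H$ and $\psi$.** The function $H$ is concave and 1-Lipschitz, with $H(0)=0$. For $b\ge1$,
$$H(bx)\le bH(x),\qquad H(bx)\le H(x)+\log b .$$
In particular, $z\mapsto zH(N/z)$ is nondecreasing. Ranks within a margin are distinct, so for every set $U$ of observations,
$$\sum_{i\in U}Y_i^v\le H(|U|).\tag{2}$$

Taking $t=1$, and using $1-e^{-t}\le\min(1,t)$, gives $(1-e^{-1})H(x)\le\psi(x)\le H(x)$. Hence
$$\Psi\asymp m\log(1+L/m)\ge c\min(m,L)\ge c\log m .$$
Taking $t=x$ gives $\psi(x)\sim x$ at $0$. Taking $t$ large and fixed gives $\psi(x)\sim\log x$ at infinity.

The function $\psi$ is nondecreasing and $\psi(x)/x$ is nonincreasing, so $\psi$ is continuous. The supremum defining $\psi$ may be restricted to $t\le x$, because $(1-e^{-t})/t$ decreases.

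**Binomial tails.** Let $Z$ be binomial with mean $z$. The Chernoff exponent at level $b$ is at least $z-b+b\log(b/z)\ge(\sqrt z-\sqrt b)^2$. Thus, for $a\ge0$,
$$\mathbb P(\sqrt Z\le\sqrt z-a)\le e^{-a^2},\qquad \mathbb P(\sqrt Z\ge\sqrt z+a)\le e^{-a^2}.\tag{3}$$
We apply this mostly to
$$B_v(u)=\#\{l:X_l^v\ge n/u\},$$
which is binomial with mean $u/\vartheta$ for $u\le n$.

**Lemma 1** (Ranks away from the top). *Condition on $X_i$ and put $y=u_i/\vartheta$. Let $1\le a\le\sqrt y/2$. For each $v$, with probability at least $1-2e^{-a^2}$,*
$$|yY_i^v-\Theta_i^v|\le\frac{16a}{\sqrt y}+\frac{u_i}n .$$

*Proof.* Let $z=n\,\mathbb P(X^v>x)$, evaluated at $x=X_i^v$. If $X_i^v\ge1$, then $z=y/\Theta_i^v$. Otherwise $z\ge n/\vartheta$, and both $1/z$ and $\Theta_i^v/y$ lie in $[0,\vartheta/n]$. In both cases,
$$z\ge y,\qquad |1/z-\Theta_i^v/y|\le\vartheta/n .$$

The rank $\rho_i^v$ has law $1+\mathrm{Bin}(n-1,z/n)$. It can be coupled with $Z\sim\mathrm{Bin}(n,z/n)$ so that $Z\le\rho_i^v\le Z+1$. Put $b=a/\sqrt y\le1/2$. By (3), with the stated probability, $|\sqrt Z-\sqrt z|\le b\sqrt z$. Then $\rho_i^v\ge z/4$ and $|\rho_i^v-z|\le3bz+1\le4bz$. Therefore $|Y_i^v-1/z|\le16b/y$. ∎

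**Lemma 2** (Weighted deviations). *For a bounded measurable $\omega:(0,n)\to\mathbb R_+$,*
$$\mathbb E\sup_{\mathbf W\in\mathcal W}\Big|\sum_i\omega(u_i)g_{\mathbf W}(\Theta_i)-G(\mathbf W)\int\omega\Big|\le Cm\Big(L\int\omega^2\Big)^{1/2}.$$
*Over a family $\mathcal F$ with $\log|\mathcal F|\le mL$, the bound is $C(mL\int\omega^2)^{1/2}$.*

*Proof.* Symmetrize with independent signs $\sigma_i$ (Boucheron et al., 2013), and note that $\mathbb E\sum_i\omega(u_i)^2=\int\omega^2$. The second claim is then the maximal inequality for finitely many sub-Gaussian variables.

For the first claim, removing the absolute value costs a factor $2$ and the contribution of one fixed matrix, which is at most $(\int\omega^2)^{1/2}$. Maurer (2016) proves that, for $h:\mathbb R^m\to\mathbb R$ that is 1-Lipschitz in the Euclidean norm,
$$\mathbb E\sup_f\sum_i\sigma_ih(f(i))\le\sqrt2\,\mathbb E\sup_f\sum_{i,j}\sigma_{ij}f_j(i).$$
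With $h=\max$, this leaves $\sqrt2\,m\,\mathbb E\max_{w\in\mathcal S}\langle w,Z\rangle$, where $Z=\sum_i\sigma_i\omega(u_i)\Theta_i$.

By Jensen's inequality, $e^{b\langle w,Z\rangle}\le r\sum_ve^{bZ^v}$ for $w\in\mathcal S$ and $b>0$. Given the sample, each $Z^v$ is sub-Gaussian with variance proxy $\sum_i\omega(u_i)^2$. Optimizing over $b$ bounds the conditional expected maximum by $(2L\sum_i\omega(u_i)^2)^{1/2}$. ∎

### A.2 Proof of Proposition 1

**(a)** Let $J=\{i:u_i\le k\}$, so that $\zeta\le\sum_{i\in I\triangle J}\|Y_i\|_\infty$. Consider the event
$$\#\{i:u_i\le k/4\}<k,\qquad |J|\le2k,\qquad \min_vB_v(k/4)\ge k/(16\vartheta).$$
By (3) and (A), its complement has probability at most $e^{-k/4}+e^{-k/6}+pe^{-\sqrt k/16}\le Ck^{-2}$.

On this event, every observation with $u_i>k/4$ has $\|Y_i\|_\infty\le16\vartheta/k$. The set $I$ contains such an observation, so the same bound holds for all $i\notin I$. It therefore holds on $I\triangle J$, which gives $\zeta\le48\vartheta$.

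Off the event we use $\zeta\le k+|J|$. Since $\mathbb E(k+|J|)^2\le9k^2$, the Cauchy–Schwarz inequality gives $\mathbb E\zeta\le C\vartheta$.

**(b)** Apply Lemma 1 with $a=(Ly)^{1/4}$, which is allowed for $y\ge16L$. A coordinate where the conclusion fails has $|Y_i^v-\Theta_i^v/y|\le1$, and it has weight at most $r$ in any column. Hence
$$\mathbb E\Big[\sup_{\mathbf W}\big|g_{\mathbf W}(Y_i)-\vartheta g_{\mathbf W}(\Theta_i)/u_i\big|\ \Big|\ X_i\Big]\le16L^{1/4}y^{-5/4}+\frac\vartheta n+2e^{L-\sqrt{Ly}} .$$
The $u_i$ have unit intensity on $(0,n)$. Integrating over $N_0<u\le k$ gives at most $C\vartheta$.

It remains to compare $\sum_{N_0<u_i\le k}g_{\mathbf W}(\Theta_i)/u_i$ with its mean $\Lambda G(\mathbf W)$. Split the sum at $N_1=\min(k,m^2N_0)$. The part below $N_1$ has expected uniform deviation at most $2\log(N_1/N_0)\le4\log m$. The part above $N_1$, if present, has $\int\omega^2\le1/(m^2L)$, so it contributes at most $C$ by Lemma 2.

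For the finite family, split at $N_1=\min(k,(1+m/\vartheta)N_0)$ instead, and use $(1+m/\vartheta)N_0\ge mL$. ∎

### A.3 Proof of Proposition 2

**Step 1: pure matrices.** For a pure matrix, $g_{\mathbf W}(\Theta)$ equals $1$ if one of its groups fires, and $\delta$ otherwise. Call the latter a *miss*. Suppose that a fraction $\xi$ of the columns are decoys.

- In mode A, the probability of a miss is smallest when the $m$ groups are distinct.
- In mode B, it is at least $\xi(1-\xi)$.
- In mode C, it is at least $\xi(1-1/m)^m$.

The matrix $\mathbf W^\star\in\mathcal D$ made of the $m$ signals never misses in modes B and C. Therefore
$$G(\mathbf W^\star)-G(\mathbf W)\ge(1-\delta)\pi\xi(1-\xi)+\varepsilon_0\xi .$$
A decoy matrix belongs to $\mathcal D$ and has $G(\mathbf W^\star)-G(\mathbf W^\circ)=\varepsilon_0$.

**Step 2: rounding.** Take any $\mathbf W\in\mathcal W$. Let $x_j$ be the mass of $w_j$ on decoys, and $\xi=\frac1m\sum_jx_j$. Draw a pure matrix $\widetilde{\mathbf W}$ by choosing, independently for each column, a group with probability equal to its mass in that column. For every $x$ that is constant on groups, Jensen's inequality gives $g_{\mathbf W}(x)\le\mathbb E g_{\widetilde{\mathbf W}}(x)$. This applies to $\Theta$ and to each $Y_i$.

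The decoy fraction of $\widetilde{\mathbf W}$ has mean $\xi$ and variance at most $\xi(1-\xi)/m$. Step 1 then shows that $G^\star=G(\mathbf W^\star)$ and
$$\mathcal E(\mathbf W)\ge\frac\pi4\,\xi(1-\xi)+\varepsilon_0\xi .$$
If $\xi\ge\xi_0$, the right side is at least $\varepsilon_0(1-\xi)+\varepsilon_0\xi=\varepsilon_0$.

**Step 3: matrices with $\xi<\xi_0$ are not selected.** Assign each head observation to a column attaining its maximum, and let $n_j$ be the number assigned to column $j$. By (2) and concavity,
$$\mathrm{Head}(\mathbf W)\le T+\sum_jx_jH(n_j)\le T+m\xi_0H\Big(\frac{N_{\rm h}}{m\xi_0}\Big).$$
By rounding, $\mathrm{Bulk}(\mathbf W)\le\vartheta(\Lambda G^\star+D(\mathcal F_0))$. On the other hand,
$$S(\mathbf W^\circ)\ge\mathrm{Head}(\mathbf W^\circ)+\vartheta\big(\Lambda(G^\star-\varepsilon_0)-D(\mathcal F_0)\big)-\zeta .$$
Since $\Lambda\le\log k$, condition (1) gives $S(\mathbf W)<S(\mathbf W^\circ)$. So $\widehat{\mathbf W}$ has $\xi\ge\xi_0$, and Step 2 concludes. ∎

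### A.4 Proof of the Upper Bounds in Theorems 1 and 2

From now on, observations are indexed by decreasing radius, and $i$ is called the *position*. The angles remain i.i.d. and independent of the radii.

Fix $\eta\in(0,1/2]$. We prove that, for every law in $\mathcal P$,
$$\log\Big(\frac k{16L}\Big)\,\mathbb E\,\mathcal E(\widehat{\mathbf W})\le\frac{1+\eta}{1-\eta}\Psi+9\log m+C_\eta .\tag{4}$$
If $\vartheta>\sqrt k$, then $\mathcal E\le m/\vartheta\le k^{-1/6}$ and (4) holds. So assume $\vartheta\le\sqrt k$, and take $N_0=16\vartheta L$, which is at most $k$ by (A). Put $q=1/\vartheta$, and let $\mathbf W^\star$ maximize $G$ over $\mathcal D$.

**Step 1: small ranks occur only at early positions.** Given $R_i$, the $i-1$ larger radii are, in random order, $R_i$ times independent standard Pareto variables. Each of these observations exceeds $R_i\ge X_i^v$ in coordinate $v$ with probability $\mathbb E\Theta^v=q$, independently. Hence $\rho_i^v$ stochastically dominates $\mathrm{Bin}(i,q')$, where $q'=\min(q,1-\eta)$.

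Define $t$ by $q'=1-e^{-t}$. Then $q/2\le t\le q/\eta$ and $e^t\le1/\eta$. Let $\beta=\eta^2/4$ and $c_\eta=\eta/(4\log(1/\beta))$. Chernoff's method gives
$$\mathbb P(\rho_i^v\le c_\eta ti)\le\beta^{-c_\eta ti}\,e^{-ti}\big(1+\beta(e^t-1)\big)^i\le e^{-(1-\eta/2)ti}.\tag{5}$$

Let $N_*=\lceil L/((1-\eta/2)t)\rceil$. Then $N_*\le5\vartheta L$ and $N_0/N_*\le16/\eta$. For every $\mathbf W$,
$$g_{\mathbf W}(Y_i)\le\frac1{c_\eta ti}+r\,\#\{v:\rho_i^v\le c_\eta ti\}.$$
Sum the first term over $N_*<i\le N_{\rm h}$ and the second over all $i>N_*$. By Jensen's inequality and (5), the expected total is at most
$$\frac{\log(1+N_0/N_*)}{c_\eta t}+\frac2t\le C_\eta\vartheta .$$

**Step 2: the early positions.** Assign each of the first $N_*$ observations to a maximizing column. By (2) and concavity, they contribute at most $mH(N_*/m)$. Therefore
$$\mathbb E\max_{\mathcal W}\mathrm{Head}\le(m-1)H(N_*/m)+1+\log(5\vartheta L)+C_\eta\vartheta .$$
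Since $N_*\le(1+\eta)L/t+1$ and $q\le(1-e^{-t})/(1-\eta)$, we have
$$q(m-1)H(N_*/m)\le\frac{1+\eta}{1-\eta}\Psi+1 .$$

**Step 3: the head of the benchmark.** The $B_v(N_0)$ largest values of feature $v$ occur in the head. If $w$ is the first column of $\mathbf W^\star$, then $\mathrm{Head}(\mathbf W^\star)\ge\sum_vw^vH(B_v(N_0))$. For integer $B$ we have $H(B)=\int_0^1(1-(1-z)^B)\,dz/z$. Hence
$$\mathbb E H(B_v(N_0))\ge\int_0^1\frac{1-e^{-16Lz}}z\,dz\ge\int_0^1\frac{16L\,dz}{1+16Lz}=\log(1+16L).$$
Combining this with Step 2 and $q(1+\log\vartheta)\le1$ gives
$$q\,\mathbb E\big[\max_{\mathcal W}\mathrm{Head}-\mathrm{Head}(\mathbf W^\star)\big]\le\frac{1+\eta}{1-\eta}\Psi+C_\eta .$$

**Step 4: conclusion.** Since $S(\widehat{\mathbf W})\ge S(\mathbf W^\star)$,
$$\Lambda\,\mathcal E(\widehat{\mathbf W})\le q\big[\max_{\mathcal W}\mathrm{Head}-\mathrm{Head}(\mathbf W^\star)\big]+2D(\mathcal W)+2q\zeta .$$
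We have $\Lambda=\log(k/(16L))-\log\vartheta$, and
$$\mathcal E\log\vartheta\le\min(1,m/\vartheta)\log\vartheta\le\log m+1 .$$
Taking expectations and applying Proposition 1 proves (4).

Under (A), $\log(k/(16L))\ge\frac12\log k$ and $\Psi\ge c\log m$. Together with $\mathcal E\le1$, this gives the upper bound of Theorem 1.

In the setting of Theorem 2, we have $\Psi\to\infty$, $\log m=o(\Psi)$ and $\log L=O(\Psi)=o(\log k)$. Letting $\eta\to0$ gives $\mathfrak E\le(1+o(1))\Psi/\log k$. ∎

### A.5 Proof of the Lower Bounds in Theorems 1 and 2

If no constants $c,k_0$ worked in Theorem 1, there would be a sequence of parameters and estimators with $k\to\infty$ along which $\mathfrak E/\min\{1,\Psi/\log k\}\to0$. It is therefore enough, for both theorems, to prove the lower bounds along a subsequence of any given sequence with $k\to\infty$. We may assume that $L$ is bounded or tends to infinity, and likewise for $m$.

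We use the laws of Section 3.2. The event $\Omega=\{\delta\max_iR_i<1\}$ has probability at least $1-1/n$. On $\Omega$, the rank of a group at position $i$ is as follows.

- If the group fires at $i$, its rank is its number of firings among the first $i$ positions.
- Otherwise, its rank is its total number of firings plus its number of non-firings among the first $i$ positions. This is at least $i$.

#### Case 1: $L\to\infty$

Fix a small $\eta\in(0,1/10]$. Take $\pi=\eta$ and $N_0=16\vartheta L$. The value $\kappa\le\eta$ is chosen at the end, and all estimates before that are uniform in $\kappa$. Let
$$d=\lfloor p/(ms)\rfloor-1\ge\frac{pr}{6m},\qquad L_1=\log(d/m),\qquad x=L_1/m,\qquad \Psi_1=(m-1)\psi(x).$$
Then $L-2\log m-\log6\le L_1\le L$. So $L_1\ge L/4$ eventually, and $L_1\sim L$ if $\log m=o(L)$. Also $\Psi_1\ge(L_1/L)\Psi$.

**Step 1: choice of $q$.** Pass to a subsequence with $x\to x_\infty\in[0,\infty]$. We choose $t$ and $\ell$ with $t\ell=x$, and set $q=1-e^{-t}$.

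- If $x_\infty=0$, take $\ell=1$.
- If $0<x_\infty<\infty$, take a fixed $\ell\ge1$ with $(1-e^{-x_\infty/\ell})H(\ell)\ge(1-\eta)\psi(x_\infty)$.
- If $x_\infty=\infty$, take $t=\log(1/\eta)$.

In each case $t$ is bounded, and eventually
$$\ell\ge1,\qquad 1\le mq\le L,\qquad qH(\ell)\ge(1-2\eta)\psi(x),\qquad q^{\lceil\ell\rceil}\ge m^{-1}e^{-\eta L_1}.\tag{6}$$
Let us check the last inequality. In the first case it follows from $mq\sim L_1\to\infty$. In the second, its left side has a positive limit. In the third, $\lceil\ell\rceil\log(1/q)\le4\eta\ell\le2\eta x\le\eta L_1$.

Since $(1-q)^M\le e^{-d}=o(1/m)$, we also have, eventually,
$$(1-2\eta)q\le\bar q\le1/\vartheta\le2q .$$
Below, "w.h.p." means with probability tending to one. W.h.p., $\Omega$ holds and $N_0/2\le N_{\rm h}\le2N_0$.

**Step 2: a lucky decoy matrix.** Let $N=\lfloor(1-2\eta)m\ell\rfloor$. Then $N\to\infty$ and $N\le L/q\le N_0/8$, so w.h.p. the first $N$ positions lie in the head.

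Condition on the modes of these positions and on the types chosen in mode B. Assign the mode A positions among them to the types $1,\dots,m$ in cyclic order. Call a decoy of type $j$ *lucky* if, among the mode A and mode C positions up to $N$, its Bernoulli draws succeed exactly at the positions assigned to $j$.

Decoys are lucky independently. By (6) and $1-1/m\ge1-q$, each is lucky with probability at least
$$q^{\lceil\ell\rceil}(1-q)^N\ge m^{-1}e^{-(1-\eta)L_1}.$$
There are $d=me^{L_1}$ decoys of each type. So every type has a lucky decoy, except with probability at most $m\exp(-e^{\eta L_1})\to0$.

Let $\mathbf W^\circ$ use one lucky decoy of each type. At each mode A position up to $N$ some draw has succeeded, so the rule that makes all groups fire is not triggered there. The $m$ chosen decoys thus fire on disjoint subsets of the first $N$ positions, and each takes the ranks $1,2,\dots$ on its subset.

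The number $N_A$ of mode A positions up to $N$ is at least $(1-5\eta)m\ell$ w.h.p. The cyclic assignment is balanced and $H$ is linear between integers, so
$$\mathrm{Head}(\mathbf W^\circ)\ge mH(N_A/m)\ge(1-5\eta)\,mH(\ell).\tag{7}$$

**Step 3: the signals collect little.** Call position $i$ *bad* if some signal group fires there and has fired at most $(1-\eta)^2\bar qi$ times up to and including $i$. By (3), this has probability at most $m\bar q\,e^{-\eta^2\bar qi}$. Let
$$i_0=\Big\lceil\frac{\log(3+m\bar q)}{\eta^2\bar q}\Big\rceil .$$
The expected number of bad positions after $i_0$ is at most $1/(\eta^2\bar q)$.

On $\Omega$, at a position that is not bad, every signal has rank at least $(1-\eta)^2\bar qi$. Since $N_{\rm h}/i_0\le32L$ w.h.p.,
$$T\le i_0+\#\{\text{bad }i>i_0\}+\frac{\log(32L)}{(1-\eta)^2\bar q}.$$
Therefore
$$qT\le(1+C\eta)\log L+O_{\mathbb P}(\log(3+mq)).\tag{8}$$

**Step 4: conclusion.** W.h.p.,
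$$N_{\rm h}\le\frac{40L}q=40\,\frac L{L_1}\,\frac tq\,m\ell\le Km\ell,$$
where $K\ge1$ is constant along the subsequence. Fix $\xi_0\le1/2$ with $\xi_0(1+\log(K/\xi_0))\le\eta$. As $H(\ell)\ge1$,
$$m\xi_0H\big(N_{\rm h}/(m\xi_0)\big)\le\eta\,mH(\ell).\tag{9}$$

We claim that
$$\log(3+mq)=o(\Psi_1),\qquad \log L\le\psi(x)+o(\Psi_1).$$
If $m$ is bounded, both follow from $\psi(x)\sim\log L\to\infty$. If $m\to\infty$, both follow from $mq\le L$ and $\log L=o(m\log(1+L/m))$.

Multiply (1) by $q$. By (6)–(9) and the claim, its left side becomes at least
$$(1-8\eta)m\psi(x)-(1+C\eta)\psi(x)-o_{\mathbb P}(\Psi_1)\ge(1-C\eta)\Psi_1-o_{\mathbb P}(\Psi_1).$$
By Proposition 1, its right side becomes at most
$$(1-2\eta)^{-1}\varepsilon_0\log k+o_{\mathbb P}(\Psi_1).$$
So, for a suitable absolute constant $C_1$ and $\eta<1/C_1$, condition (1) holds w.h.p. when $\kappa$ is chosen so that
$$\varepsilon_0=\min\Big\{\frac{\eta\xi_0}4,\ (1-C_1\eta)\frac{\Psi_1}{\log k}\Big\}.$$
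This choice has $\kappa\le8\varepsilon_0\le\eta$, as required. Proposition 2 gives $\mathfrak E\ge(1-o(1))\varepsilon_0$.

Since $\Psi_1\ge\Psi/4$ eventually, this is the lower bound of Theorem 1 along the subsequence. In the setting of Theorem 2, the minimum is eventually its second term and $\Psi_1\ge(1-o(1))\Psi$. As $\eta$ is arbitrary, Theorem 2 follows.

#### Case 2: $L$ bounded

By (A), we may assume that $m$ is constant. It suffices to show that $\liminf\mathfrak E\log k>0$. Take $d=1$, which is possible since $p\ge2ms$. Take $q=1/2$, $\pi=1/4$ and $\varepsilon_0=1/\log k$. Let $N_0$ be a large constant, and put $\ell=\lfloor2^{-2m-2}N_0\rfloor$.

Consider the firing pattern $P_0$, in which all signals and no decoys fire. For $1\le j\le m$, consider the pattern $P_j$, in which only the decoy of type $j$ fires. Each of these has probability at least $2^{-2m-1}$.

By Proposition 1 and Markov's inequality, there is a constant $C_m$, independent of $N_0$, with the following property. For all large $N_0$, and then all large $k$, the event $\mathcal A$ below has probability at least $1/2$:

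- $\Omega$ holds and $N_{\rm h}\le2N_0$;
- each of $P_0,\dots,P_m$ occurs at least $\ell$ times in the head;
- $D(\mathcal F_0)\le C_m$.

On $\Omega$, permuting the patterns among the head positions changes no rank outside the head. So $\mathcal A$ is invariant under such permutations, and these preserve the law of the sample. Hence, with probability at least $1/(2\,(2N_0)!)$, the event $\mathcal A$ holds and the head starts with $\ell$ copies of $P_0$, then $\ell$ copies of $P_1$, and so on up to $P_m$. In that case,
$$\mathrm{Head}(\mathbf W^\circ)\ge mH(\ell),\qquad T\le H(\ell)+2N_0/\ell .$$

Choose $\xi_0\le1/2$ such that $m\xi_0H(2N_0/(m\xi_0))\le1$. The left side of (1) is then at least
$$(m-1)H(\ell)-2^{2m+4}-1 .$$
Outside an event of probability $Ck^{-2}$, the right side is at most $m(97+2C_m)$. Fixing $N_0$ large enough makes (1) hold with a probability bounded away from zero. For large $k$ we also have $\varepsilon_0\le\pi\xi_0/4$ and $\kappa\le1/4$. Proposition 2 then gives $\liminf\mathfrak E\log k>0$. ∎

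### A.6 Proof of Proposition 3

**(a)** Put $\mathcal L=\log(pk)$ and $\beta=7\sqrt{\vartheta\mathcal L/k}$. We may assume $\beta\le1$. Let $J^+=\{i:u_i\le(1+2\beta)k\}$.

We first show that $I\subset J^+$ with probability at least $1-C/k$. This is trivial if $(1+2\beta)k\ge n$. Otherwise, by (3), the following two statements hold with that probability:

- at least $k$ observations have $u_i\le(1+\beta)k$;
- $\max_vB_v((1+\beta)k)<\min_vB_v((1+2\beta)k)$.

Each of those observations has a coordinate equal to $R_i$, whose rank is at most the left side of the second statement. Every rank of an observation outside $J^+$ exceeds the right side. So $I\subset J^+$. It follows that $\mathbb E|I\triangle J^+|\le C\beta k$.

Next, $\|Y_i/\|Y_i\|_\infty-\Theta_i\|_\infty\le2\|yY_i-\Theta_i\|_\infty$, where $y=u_i/\vartheta$. For $y\ge4\mathcal L$, apply Lemma 1 with $a=\sqrt{\mathcal L}$ and a union bound over $v$. For smaller $y$, bound the angular error by $1$. This gives
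$$\mathbb E\sum_{i\in J^+}\Big\|\frac{Y_i}{\|Y_i\|_\infty}-\Theta_i\Big\|_\infty\le C\int_0^{3k}\Big(\sqrt{\frac{\vartheta\mathcal L}u}+\frac un+\frac1k\Big)du\le Ck\Big(\beta+\frac kn\Big).$$

Finally, apply Lemma 2 with $\omega(u)=\mathbf 1\{u\le(1+2\beta)k\}$, for which $k\le\int\omega\le3k$. The objective is then uniformly within
$$Ck\Big(\beta+\frac kn+m\sqrt{\frac Lk}\Big)$$
of $G\int\omega$, in expectation. This proves the first bound. The second follows from $\mathcal E\le\min(1,m/\vartheta)$ and
$$\min\Big(\sqrt{\vartheta\mathcal L/k},\ m/\vartheta\Big)\le(m\mathcal L/k)^{1/3}.$$

**(b)** The objective is proportional to the sum of $g_{\mathbf W}(\Theta_i)/u_i$ over the first $k$ positions. By (3), summing over $\{u_i\le k\}$ instead changes it by $O_{\mathbb P}(1)$, uniformly in $\mathbf W$.

Let $N_1=m^2L\le k^{2/3}$. For $b\in(0,1)$, we have $\min_iu_i\ge b$ with probability at least $1-b$, and $\mathbb E\sum_{b\le u_i\le N_1}1/u_i=\log(N_1/b)$. So the terms with $u_i\le N_1$ contribute $O_{\mathbb P}(\log N_1)$.

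By Lemma 2, the remaining sum is uniformly within $O_{\mathbb P}(1)$ of $G(\mathbf W)\log(k/N_1)$. Hence $\mathcal E\,\log(k/N_1)=O_{\mathbb P}(\log N_1)$, which is the claim. ∎
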